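\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\tht}{\bm{\theta}}
\newcommand{\q}{\bm{q}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\title{Online Retrieval of a Unique Correct Tool: Recall Curves Determine the Minimax Regret up to Logarithmic Factors}
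\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed retriever can learn from one bit per query: whether the tool it called was the right one. We determine how the cost of this learning depends on the embedding it starts from. Suppose that each of $T$ otherwise arbitrary queries has one correct tool, and that the benchmark is the best of $N$ candidate embeddings. Let $M_k$ and $M_k^*$ count the queries whose correct tool is missing from the top $k$, under the initial embedding and under any one candidate respectively. We give an algorithm that knows neither curve and whose expected number of extra failed calls is
\[
\widetilde O\Big(\min_{k\ge1}\Big\{k\log N+M_k+\frac1k\sum_{j\le k}M_j^*\Big\}\Big).
\]
For $N>T$, this is minimax optimal up to powers of $\log T$ for every prescribed pair of curves with $M_k^*\le M_k$ and $M_1\ge\log N$. The catalog size does not appear. In particular, if the mean initial rank of the correct tool is bounded, success/failure feedback achieves the full-information rate $\widetilde O(\sqrt{T\log N})$ on catalogs of any size. Uniqueness is essential: with up to two correct tools, the regret can be $\Omega(T^{2/3})$ at bounded mean rank. We also prove a dimension-free version that competes with the margin errors of all embeddings in a Frobenius ball around the initial one. The results are statistical: the general algorithm solves a convex program over the candidates at every query.
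\end{abstract}

\section{Introduction}

Agents built on language models often choose a tool by retrieval. The query and the tool descriptions are embedded in a common space, and the tools are ranked by inner product. A pretrained embedding is useful but imperfect. It may put the right tool among the first ten of a very large catalog and still fail to put it first. \citet{pan2025} proposed \emph{Online-Optimized RAG}, which repairs the tool embeddings of a retrieval-augmented generation (RAG) system during deployment, using only the success or failure of each call. The aim of their analysis is to explain how performance depends on the quality of the initial embedding.

Existing theory leaves this question open. The bound of \citet{pan2025} concerns cross-entropy and contains $\sum_t1/p_{t,i_t^*}$, where $p_{t,i_t^*}$ is the probability that the running algorithm gives to the correct tool. This sum depends on the algorithm's own trajectory, and is controlled there by assumption. Standard bounds on the number of failed calls need no such assumption, but they ignore the initial embedding. With $I$ tools and $N$ candidate retrievers, the regret is $O(\sqrt{IT\log N})$ \citep{auer2002}. The factor $\sqrt I$ is unavoidable in the worst case, even with one correct tool per query \citep{erez2024}. Such a bound says nothing when there are more tools than queries. One can restrict the learner to the initial top $k$ tools, but the bound then charges every query for all $k$ of them.

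We show that the governing quantity is one that retrieval engineers already measure, the curve $k\mapsto\text{Recall@}k$. Up to logarithmic factors, the optimal regret is a sum of two costs. The \emph{search cost} depends on the recall curve of the initial embedding. The \emph{estimation cost} depends on the recall curve of the best candidate in hindsight. In it, the rank of the correct tool plays the role that the catalog size plays in earlier bounds. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\centering\small
\caption{Regret in failed calls against $N$ candidates, omitting factors of $\log T$. Here $L^*$ is the number of failures of the best candidate, $M_k$ is the number of initial top-$k$ misses, and $B^*\le(I-1)L^*$ is the smallest value of $\sum_t(\text{rank of the correct tool}-1)$ among the candidates. The last column takes $I\ge T$, $N=T+1$ and $M_k\le T/k$. Our row assumes one correct tool per query.}
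\label{tab}
\begin{tabular}{llc}
\toprule
Source & Bound & Example\\
\midrule
\citet{auer2002} & $\sqrt{IT\log N}$ & $T$\\
\citet{allenzhu2018} & $\sqrt{IL^*\log N}+I\log N$ & $T$\\
\citet{erez2024} & $N+\sqrt T$ & $T$\\
\citet{auer2002} on the best shortlist & $\min_k\{\sqrt{kT\log N}+M_k\}$ & $T^{2/3}$\\
Corollary~\ref{cor:rank} & $\sqrt{B^*\log N}+\min_k\{k\log N+M_k\}$ & $T^{1/2}$ (Cor.~\ref{cor:power})\\
\bottomrule
\end{tabular}
\end{table}

The improvement comes from a simple observation. If only one tool is correct, then a tool deep in the ranking can be good only by taking successes away from the tools near the top. A learner can therefore rule out the whole tail of the catalog by measuring the success rates of the head.

The paper makes the following contributions.
\begin{itemize}
\item \textbf{A rank-guided sampling rule.} We give a closed-form rule that turns a forecast of the correct tool into a sampling distribution. Its one-step regret is bounded by its forecast error plus a penalty for the rank of the correct tool. The rank may be measured in an ordering that the learner does not know (Lemma~\ref{lem:rule}).
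\item \textbf{A catalog-free regret bound.} For any finite class of retrievers and any sequence with one correct tool per query, a single algorithm attains the bound in the abstract without knowing the recall curves (Theorem~\ref{thm:main}). It extends to a Frobenius ball of embeddings, with margin errors as the benchmark (Theorem~\ref{thm:margin}). That extension is not computationally efficient.
\item \textbf{A matching lower bound.} For $N>T$ and every pair of curves satisfying the conditions in the abstract, some class of embeddings forces this regret up to logarithmic factors (Theorem~\ref{thm:lower}).
\item \textbf{The role of uniqueness.} If a query may have two correct tools, then bounded mean rank no longer gives $\widetilde O(\sqrt T)$ regret (Proposition~\ref{prop:two}).
\end{itemize}
Appendix~\ref{appx:related} discusses earlier work and the origins of the techniques we use.

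\section{Problem Setup}

\subsection{Tool retrieval with success/failure feedback}

We use the protocol of \citet{pan2025}. The catalog is $[I]=\{1,\dots,I\}$, and the horizon $T\ge2$ is known. At time $t$ the learner sees a query embedding $\q_t\in\R^d$, calls one tool $i_t$, and observes only $\ind\{i_t=i_t^*\}$, where $i_t^*$ is the correct tool. The sequence $\{(\q_t,i_t^*)\}_{t=1}^T$ is fixed in advance and is otherwise arbitrary. In particular, the same query may have different correct tools at different times. We count the failed calls,
\[
\Fail=\sum_{t=1}^T\ind\{i_t\ne i_t^*\}.
\]

A \emph{ranker} is a rule that orders the catalog at time $t$ as a function of $\q_1,\dots,\q_t$. An embedding matrix $\Th=[\tht_1,\dots,\tht_I]^\top\in\R^{I\times d}$ defines the ranker that sorts by decreasing $\q_t^\top\tht_i$ and breaks ties by index. We identify the matrix with its ranker. The learner is given an initial embedding $\Th_1$ and a class $\Pi\ni\Th_1$ of $N\ge2$ rankers. Section~\ref{sec:theory} also treats a continuum of embeddings.

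\subsection{Recall curves and regret}

Let $r_t(\pi)$ be the position of $i_t^*$ under the ranker $\pi$. Define
\[
M_k(\pi)=\sum_{t=1}^T\ind\{r_t(\pi)>k\},\qquad
\overline M_k(\pi)=\frac1k\sum_{j=1}^kM_j(\pi),\qquad
B(\pi)=\sum_{t=1}^T\big(r_t(\pi)-1\big).
\]
Thus $M_k=T(1-\text{Recall@}k)$, and $1+B/T$ is the mean rank of the correct tool. Both $M_k$ and $\overline M_k$ are nonincreasing in $k$, and
\begin{equation}\label{eq:curves}
M_k(\pi)\le\overline M_k(\pi)=\frac1k\sum_{t=1}^T\min\{r_t(\pi)-1,k\}\le\frac{B(\pi)}k.
\end{equation}
A system that always calls the first tool of $\pi$ fails $M_1(\pi)$ times, so the regret is
\[
\Reg=\E[\Fail]-\min_{\pi\in\Pi}M_1(\pi).
\]
A failed call does not reveal $i_t^*$, so the learner does not observe the recall curves.

Logarithms are natural, and $C,c>0$ denote absolute constants whose values may change. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log T$. We write $H_k=\sum_{j\le k}1/j$, write $\Delta(\cdot)$ for the set of distributions on a finite set, and write $\kl$ for the Bernoulli relative entropy. We use the standard inequalities
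\begin{equation}\label{eq:kl}
(\sqrt x-\sqrt y)^2\le\kl(x,y)\le\frac{(x-y)^2}{y(1-y)}.
\end{equation}

\section{Recall-Adaptive RAG: Algorithms and Variants}\label{sec:alg}

We first treat a single query. Suppose that we have a shortlist $\cS$ of $k$ tools and a forecast $\nu$ of the correct tool. The forecast may be wrong, and it may put mass outside $\cS$. Algorithm~\ref{alg:rule} decides how to sample.

\begin{algorithm}[ht]
\caption{Rank-guided sampling}\label{alg:rule}
\begin{algorithmic}[1]
\Require Finite set $\cY$; shortlist $\cS\subseteq\cY$ of size $k\ge2$; forecast $\nu\in\Delta(\cY)$
\State Number the elements of $\cS$ so that $\nu_1\ge\dots\ge\nu_k$. Put $\tau_j=1-\sum_{i=1}^j\nu_i$ for $0\le j\le k$.
\State Let $n$ be the least $j\in[k]$ with $\tau_j\le\nu_1/2$, and let $n=k$ if there is none.
\State If $n=1$, return the point mass $p$ on tool $1$ and the price $\phi=0$.
\State Otherwise, reading $0/0$ as $1$, set
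\[
\phi=\frac1k\sum_{j=0}^{n-1}\tau_j,\qquad
\varepsilon=\frac{\phi}{\max\{\phi,\nu_1\}},\qquad
g_i=\frac{\ind\{i\le n\}}{2n+k(1-\nu_i/\nu_1)}\quad(i\in[k]).
\]
\State Return $\phi$ and the distribution $p$ on $\cS$ given by
\[
p_i=g_i+\frac{\varepsilon}{2iH_k}\quad(2\le i\le k),\qquad p_1=1-\sum_{i=2}^kp_i.
\]
\end{algorithmic}
\end{algorithm}

The weights $g_i$ sum to at most $1/2$, and so do the weights $\varepsilon/(2iH_k)$. Hence $p$ is a distribution, and $p_i\ge g_i+\varepsilon/(2iH_k)$ also holds for $i=1$. For an injective map $\rho:\cS\to\{1,2,\dots\}$, define the rank penalty
\[
\pen_{\cS,\rho}(y)=
\begin{cases}
\min\{\rho(y)-1,k\}/k,&y\in\cS,\\
1,&y\notin\cS.
\end{cases}
\]

\begin{lemma}\label{lem:rule}
Let $(p,\phi)$ be the output of Algorithm~\ref{alg:rule}. For $w\in\Delta(\cY)$, put
\[
X(w)=kH_k\sum_{i\in\cS}p_i\big(\sqrt{w_i}-\sqrt{\nu_i}\big)^2.
\]
For every $w\in\Delta(\cY)$ and every injective $\rho$,
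\begin{align}
\max_{a\in\cY}w_a-\sum_{i\in\cS}p_iw_i&\le8\phi+5X(w),\label{eq:A}\\
\phi&\le8\,\E_{y\sim w}[\pen_{\cS,\rho}(y)]+1056X(w).\label{eq:B}
\end{align}
\end{lemma}

Think of $w$ as the true law of the correct tool. Then $X(w)$ measures the forecast error on the tools that are actually called, which is error that the feedback exposes. Inequality~\eqref{eq:A} bounds the regret against \emph{every} tool, including those outside the shortlist, by this error and the price $\phi$. Inequality~\eqref{eq:B} says that the price can be high only if this error is large or every ordering ranks the correct tool poorly. We have not optimized the constants.

Each part of the rule has its own job. The inverse-gap weights $g_i$ compare the first $n$ tools with one another. The forecast leaves little mass beyond these tools, so a later tool can be much better only if the first $n$ succeed less often than forecast. The harmonic weights $1/i$ detect such a deficit, with a variance proportional to $\sum_ii\nu_i$. This is how the mean rank enters.

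On an arbitrary sequence there is no true law to forecast, and the best shortlist length is unknown. Algorithm~\ref{alg:main} deals with both problems by duality. Let $\bar\ell=\lceil\log_2T\rceil$ and $\bar k=2^{\bar\ell}$. If $I<\bar k$, pad the catalog with dummy tools that are never correct and come last in every ordering. At time $t$, name each tool by its position under $\Th_1$, and merge all positions beyond $\bar k$ into one symbol $\bot$. The correct tool then becomes an element $y_t$ of $\cY=[\bar k]\cup\{\bot\}$.

Let
\[
\cH=\Pi\times\Pi\times[\bar\ell],\qquad \Lambda=\log|\cH|=O(\log N+\log\log(2T)).
\]
A triple $h=(\pi,\sigma,\ell)$ consists of a competitor $\pi$, a ranker $\sigma$ that measures the penalty, and a level $\ell=\ell(h)$ that sets the shortlist length to $2^\ell$. Let $\rho_{t,\sigma}(y)$ be the position of tool $y$ under $\sigma$ at time $t$. Define the penalized reward
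\begin{equation}\label{eq:f}
f_t(h,y)=\ind\{y\ne\bot\text{ and }\rho_{t,\pi}(y)=1\}-128\,\pen_{[2^\ell],\rho_{t,\sigma}}(y).
\end{equation}
Let $\Ent$ denote Shannon entropy, and put $\Gamma_\ell=17000\cdot2^\ell H_{2^\ell}$. For $Q\in\Delta(\cH)$ define the potential
\begin{equation}\label{eq:F}
F(Q)=\sum_{\ell=1}^{\bar\ell}\Gamma_\ell\min\big\{\Ent(Q),\ 2\Lambda\,Q(\{h:\ell(h)\ge\ell\})\big\}.
\end{equation}
The algorithm maintains a vector of regret budgets in the convex set
\[
\cV=\{V\in\R^{\cH}:\langle Q,V\rangle\ge F(Q)\text{ for all }Q\in\Delta(\cH)\}.
\]

\begin{algorithm}[ht]
\caption{Recall-Adaptive RAG}\label{alg:main}
\begin{algorithmic}[1]
\Require Initial embedding $\Th_1$; class $\Pi$; horizon $T$
\State Set $V_1(h)=4\Lambda\Gamma_{\ell(h)}$ for $h\in\cH$.
\For{$t=1,\dots,T$}
\State Observe $\q_t$ and form $f_t$ by \eqref{eq:f}.
\State Find $p\in\Delta([\bar k])$ and $V^{i,o}\in\cV$, for $i\in[\bar k]$ and $o\in\{0,1\}$, such that (with $p_\bot=0$)
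\begin{equation}\label{eq:step}
f_t(h,y)-p_y+\sum_{i=1}^{\bar k}p_iV^{i,\ind\{i=y\}}(h)\le V_t(h)+\frac1T\qquad\text{for all }h\in\cH,\ y\in\cY.
\end{equation}
\State Call $i_t\sim p$, observe $o_t=\ind\{i_t=y_t\}$, and set $V_{t+1}=V^{i_t,o_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feasible}
We have $V_1\in\cV$. For every $V_t\in\cV$, the system \eqref{eq:step} has a solution.
\end{lemma}

Two aspects of the algorithm deserve comment.

\textbf{Choice of the shortlist.} The proof of Lemma~\ref{lem:feasible} considers a prior over $(h,y)$ and runs Algorithm~\ref{alg:rule} at the \emph{median} level. The triples at or below the median pay the price $\phi$ through \eqref{eq:B}. The triples at or above it pay for the forecast error, which is the purpose of the minimum in \eqref{eq:F}. The shortlist length therefore needs no tuning.

\textbf{Computation.} Algorithm~\ref{alg:rule} takes $O(k\log k)$ time. Given a well-specified probabilistic model, it can be used directly (Proposition~\ref{prop:forecast}). The system \eqref{eq:step} is convex in the $O(N^2T\log T)$ variables $p_i$ and $p_iV^{i,o}$. Algorithm~\ref{alg:main} thus shows what is statistically achievable, and is far more expensive than a gradient step.

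\subsection{Variants of the retrieval setup}

\textbf{Changing catalogs.} Algorithm~\ref{alg:main} uses only the orderings supplied in the current round. Theorem~\ref{thm:main} therefore holds unchanged when tools are added and removed. If the correct tool is unavailable at time $t$, set $y_t=\bot$ and $r_t(\pi)=\infty$ for all $\pi$.

\textbf{Rerankers.} A member of $\Pi$ may be an embedding followed by a deterministic reranker. The benchmark is then the best complete pipeline.

\textbf{Dependent queries.} In multi-hop use with feedback at each hop, a query may depend on earlier calls. Suppose that $(\q_t,i_t^*)$ is determined before $i_t$ is drawn. Then inequality \eqref{eq:main-explicit}, from the proof of Theorem~\ref{thm:main}, holds for each fixed triple with expectations on both sides.

\section{Theoretical Analysis}\label{sec:theory}

The main result bounds the regret in terms of two recall curves. The proofs for Sections~\ref{sec:alg} and~\ref{sec:theory} are in Appendix~\ref{appx:proofs}.

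\begin{theorem}\label{thm:main}
For every finite class $\Pi\ni\Th_1$ with $N\ge2$ and every sequence $\{(\q_t,i_t^*)\}_{t=1}^T$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le C\min_{k\ge1}\Big\{k\log(2k)\,\Lambda+M_k(\Th_1)+\min_{\sigma\in\Pi}\overline M_k(\sigma)\Big\}.
\]
\end{theorem}

The first term pays for searching a shortlist of length $k$. The second counts the queries that the shortlist misses. The third charges each query according to the rank of its correct tool under the best ranker in the class. There is no term of order $\sqrt{kT}$, so the learner can afford a long shortlist. The two curves can be separated as follows.

\begin{corollary}\label{cor:rank}
Let $B^*=\min_{\sigma\in\Pi}B(\sigma)$. In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:split}
\Reg\le C\Big(\sqrt{B^*\Lambda\log T}+\min_{k\ge1}\big\{k\Lambda\log T+M_k(\Th_1)\big\}\Big).
\end{equation}
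In particular, $\Reg\le C\big(\sqrt{B(\Th_1)\Lambda\log T}+\Lambda\log T\big)$.
\end{corollary}

The two terms of \eqref{eq:split} are the estimation cost and the search cost. The initial embedding enters through the search cost, which is at most $I\Lambda\log T$ however poor that embedding is. If the best ranker fails $L^*$ times, then $B^*\le(I-1)L^*$. For this problem, \eqref{eq:split} therefore implies the bounds of \citet{auer2002} and \citet{allenzhu2018} up to logarithmic factors. If the initial mean rank is bounded, the regret is $\widetilde O(\sqrt{T\log N})$ for every $I$. This is the rate of a learner that is told the correct tool after each query.

We next let all tool embeddings vary, as \citet{pan2025} do. For a margin $\gamma>0$, define
\[
r_t^\gamma(\Th)=\big|\{i\in[I]:\q_t^\top\tht_i>\q_t^\top\tht_{i_t^*}-\gamma\}\big|\ \ge\ r_t(\Th).
\]
Define $M_k^\gamma$ and $\overline M_k^\gamma$ from $r_t^\gamma$ as before. Then $M_1^\gamma(\Th)$ counts the queries on which the correct tool does not lead by at least $\gamma$.

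\begin{theorem}\label{thm:margin}
Let $D\ge\gamma>0$ be given, and assume $\|\q_t\|_2\le1$ for all $t$. There is a finite class of rankers on which Algorithm~\ref{alg:main} satisfies, for every sequence and every $\Th$ with $\|\Th-\Th_1\|_F\le D$,
\[
\E[\Fail]-M_1^\gamma(\Th)\le C\min_{k\ge1}\Big\{\frac{kD^2}{\gamma^2}\log^2T+M_k(\Th_1)+\min\big\{\overline M_k(\Th_1),\overline M_k^\gamma(\Th)\big\}\Big\}.
\]
In particular,
\[
\E[\Fail]-M_1^\gamma(\Th)\le C\bigg(\frac D\gamma\log T\sqrt{\sum_{t=1}^T\big(r_t(\Th_1)-1\big)}+\frac{D^2}{\gamma^2}\log^2T\bigg).
\]
\end{theorem}

Neither $I$ nor $d$ appears. For unit queries, balancing the two terms in the bound of \citet{pan2025} gives $D\big(\sum_t(1/p_{t,i_t^*}-2p_{t,i_t^*}+1)\big)^{1/2}$ for cross-entropy. Theorem~\ref{thm:margin} has the same shape for failed calls. In place of inverse probabilities along the algorithm's trajectory, it has the ranks under the frozen initial embedding.

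The next theorem shows that both curves enter in the right way, whatever their shapes.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ be an integer. Let $(m_j)_{j\ge1}$ and $(m_j^*)_{j\ge1}$ be nonincreasing integer sequences with $0\le m_j^*\le m_j\le T$ and $m_1\ge s$. Put $\gamma=1$ and
\[
\mathcal R=\min_{k\ge1}\Big\{ks+m_k+\frac1k\sum_{j=1}^km_j^*\Big\}.
\]
There exist a catalog, a sequence of unit queries, and a class $\Pi\ni\Th_1$ of at most $(T+1)^s$ embeddings within Frobenius distance $2\sqrt s$ of $\Th_1$, with the following property. For every algorithm, there are correct tools $i_1^*,\dots,i_T^*$ and a matrix $\Th\in\Pi$ such that
\[
M_j(\Th_1)\le m_j\ \text{ and }\ M_j^\gamma(\Th)\le m_j^*\ \text{ for all }j,
\qquad
\E[\Fail]-M_1^\gamma(\Th)\ge\frac{c\,\mathcal R}{\log T}.
\]
\end{theorem}

Since $M_j\le M_j^\gamma$, the same statement holds without margins. Consider all instances in which $N\le(T+1)^s$, the initial curve is at most $(m_j)$, and some candidate's curve is at most $(m_j^*)$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, their minimax regret lies between
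\[
c\,\mathcal R/\log T\qquad\text{and}\qquad C\,\mathcal R\log^2T.
\]
Theorem~\ref{thm:margin} is tight in the same sense, with $D^2/\gamma^2=4s$. The condition $m_1\ge s$ excludes only the case in which the frozen embedding already fails fewer than $s$ times.

For power-law recall curves, the characterization gives a phase transition.

\begin{corollary}\label{cor:power}
Fix $\beta>0$. Over instances with $N\le T+1$ and $M_k(\Th_1)\le Tk^{-\beta}$ for all $k$, with no restriction on the catalog size, the minimax regret is
\[
\widetilde\Theta\big(T^{\max\{1/2,\ 1/(1+\beta)\}}\big).
\]
\end{corollary}

For $\beta\ge1$, success/failure feedback costs only logarithmic factors. For $\beta<1$, the search cost dominates. The shortlist bound in Table~\ref{tab} gives the exponent $(1+\beta)/(1+2\beta)$, which is strictly larger for every $\beta>0$.

\section{Conclusion}

When each query has one correct tool, two recall curves determine the minimax cost of improving a retriever from success/failure feedback, up to logarithmic factors and in the range of Theorem~\ref{thm:lower}. The initial curve sets the cost of search, and the curve of the best candidate sets the cost of estimation. A large catalog is costly only to the extent that it pushes correct tools down these rankings. We leave open the exact logarithmic factors, and whether a method as cheap as gradient descent can achieve a comparable rank-dependent guarantee against a convex surrogate loss.

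\appendix

\section{Related Work}\label{appx:related}

\subsection{Multiclass prediction with bandit feedback}

The feedback model is due to \citet{kakade2008}. One line of work gives efficient algorithms whose benchmark is a convex surrogate loss \citep{hazan2011,foster2018,hoeven2020,shibukawa2025}. For multiclass prediction, their bounds grow polynomially with the number of labels. A second line compares failures with failures, as we do \citep{auer2002,daniely2013,allenzhu2018,erez2024}.

The closest paper is \citet{erez2024}, which shows that the worst-case regret is $\min\{N+\sqrt T,\sqrt{IT\log N}\}$ up to logarithmic factors. Our results show that a regret of order $\sqrt{IT}$, against a class of polynomial size, requires the mean rank under the initial ordering to be nearly of order $I$. Their bound $N+\sqrt T$ is not implied by ours, and can be better for small classes. The rare-query construction in Case~3 of our lower bound follows their approach. \citet{erez2026} and \citet{hanneke2026} study sample complexity, where failed calls during training carry no separate charge.

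\subsection{Learning from a pretrained model}

\citet{mousavi2026} consider independent, linearly separable data. They show that the number of reward queries needed in post-training is governed by the quantiles of the base model's likelihood, and they prove matching lower bounds. This is the nearest precedent for our search cost. Our estimation cost vanishes on separable data, and it is this term that requires the new sampling rule. \citet{wei2020} study contextual bandits with a given loss predictor, measuring its quality by prediction error rather than by rank.

\subsection{Techniques}

The weights $g_i$ are inverse-gap weights \citep{abe1999,foster2020} in the reweighted form of \citet{foster2021fast}. Inequality \eqref{eq:A} is a bound on a decision-estimation coefficient \citep{foster2021dec}. Harmonic weights are a classical device in the study of guessing \citep{arikan1996}. Charging regret to information gain goes back to \citet{russo2016}. Turning a Bayesian inequality into an adversarial algorithm by duality is known as exploration by optimization \citep{lattimore2020,lattimore2021,foster2022}, and Algorithm~\ref{alg:main} is an instance of that method. Theorem~\ref{thm:margin} encodes Perceptron updates as experts, following \citet{bendavid2009}. To our knowledge, the new ingredients are the two inequalities of Lemma~\ref{lem:rule} and their combination through the median level and the potential \eqref{eq:F}.

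\section{More Discussions}

\subsection{Why the correct tool must be unique}

Suppose that a query may have several correct tools, and that a call succeeds if it hits any of them. A good tool in the tail then need not leave a trace in the head, and Corollary~\ref{cor:rank} fails.

\begin{proposition}\label{prop:two}
Let $T=k^3$ for an integer $k\ge2$. There is a class of $k^2+1$ rankers with the following property. Every algorithm has regret at least $T^{2/3}/8$ on some sequence in which each query has one or two correct tools, and in which the initial ranks of all correct tools sum to at most $4T$.
\end{proposition}

\begin{proof}
Use $k+2$ tools, initially ordered by index, and $k$ distinct queries, each presented $k^2$ times. For each query $x$ and each tool $a\ge3$, add the ranker that moves $a$ to the top on $x$. In the null environment, a fresh fair coin makes one of the tools $1,2$ correct in each round. In environment $(x,a)$, the tool $a$ is also correct whenever the query is $x$. The ranks sum to at most $2T+(k+2)k^2\le4T$.

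Let $Z$ count the calls to tools $a\ge3$, and let $\E_0$ refer to the null environment. The expected regret there is at least $\E_0Z/2$, so we are done if $\E_0Z\ge k^2/4$. Otherwise, some pair $(x,a)$ is tried with null probability at most $1/4$. The null environment and environment $(x,a)$ give identical feedback until that pair is tried. Hence, in environment $(x,a)$, the expected number of calls to $a$ on $x$ is at most $k^2/4$. Against the ranker $(x,a)$, every other call on $x$ loses at least $1/2$ in expectation, and no call on another query gains. The expected regret is at least $3k^2/8$. In both cases, some realization of the coins attains the bound.
\end{proof}

\subsection{A cheaper algorithm for well-specified models}

Suppose that, given the past and $\q_t$, the correct tool is drawn from a law $w_t$, independently of the current call. Let any online forecaster supply a distribution $\nu_t$ over the catalog. Fix $2\le k\le I$, and sample $i_t$ by Algorithm~\ref{alg:rule} with the initial top $k$ tools as the shortlist.

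\begin{proposition}\label{prop:forecast}
Let $\mathcal E=\E\sum_t(\sqrt{w_{t,i_t}}-\sqrt{\nu_{t,i_t}})^2$. For every ranker $\sigma$,
\[
\E[\Fail]-\E\sum_{t=1}^T\big(1-\max_iw_{t,i}\big)\le C\Big(kH_k\,\mathcal E+\E\big[M_k(\Th_1)+\overline M_k(\sigma)\big]\Big).
\]
If $w_t$ is the softmax of $\Th^*\q_t$ for some $\Th^*$ in a known set of $N$ matrices, then the Bayesian forecaster with a uniform prior has $\mathcal E\le\log N$.
\end{proposition}

\begin{proof}
Substitute \eqref{eq:B} into \eqref{eq:A}, with $w=w_t$ and with $\rho$ the ordering of $\sigma$. Take expectations and sum over $t$. By \eqref{eq:curves}, the penalties sum to at most $M_k(\Th_1)+\overline M_k(\sigma)$.

For the last claim, \eqref{eq:kl} gives $\mathcal E\le\E\sum_t\kl(w_{t,i_t},\nu_{t,i_t})$. The right side is the expected log-ratio of the likelihood of the feedback under $\Th^*$ to its likelihood under the uniform mixture. That ratio is at most $N$.
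\end{proof}

\section{Proofs}\label{appx:proofs}

\subsection{Proof of Lemma~\ref{lem:rule}}

\begin{proof}
Number $\cS$ as in the algorithm. Write $X=X(w)$ and $\delta_i=\sqrt{w_i}-\sqrt{\nu_i}$. Since $w_i-\nu_i=2\sqrt{\nu_i}\,\delta_i+\delta_i^2$,
\begin{equation}\label{eq:diff}
-2\sqrt{\nu_i}\,|\delta_i|\le w_i-\nu_i\le2\sqrt{\nu_i}\,|\delta_i|+\delta_i^2.
\end{equation}

\emph{The case $n=1$.} Here $\phi=0$, so \eqref{eq:B} is trivial. Since $k\ge2$, we have $\tau_1\le\nu_1/2$, that is, $\nu_1\ge2/3$. If $w_1\ge1/2$, the left side of \eqref{eq:A} is zero. Otherwise it is at most
\[
1-2w_1=6\big(\sqrt{2/3}-\sqrt{w_1}\big)^2-\big(\sqrt{8w_1}-\sqrt3\big)^2\le6\delta_1^2\le2X,
\]
because $p_1=1$ and $kH_k\ge3$.

\emph{Preliminaries for $n\ge2$.} Put $\alpha=n/k\le1$ and $\mu=\max\{\phi,\nu_1\}$, so that $\varepsilon=\phi/\mu$. We have $\tau_0=1$, and $\tau_j\ge\max\{\tau_n,\nu_1/2\}$ for $0\le j<n$. Hence
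\begin{equation}\label{eq:facts}
\phi\ge1/k,\qquad\alpha\tau_n\le\phi,\qquad\alpha\nu_1\le\alpha\mu\le2\phi,\qquad\alpha\le2\varepsilon.
\end{equation}
Either $\tau_n\le\nu_1/2$, or $n=k$ and then $\tau_n\le\phi$. Thus
\begin{equation}\label{eq:tail}
\tau_n\le\nu_1/2+\phi.
\end{equation}
Summing $\tau_j\ge\sum_{j<i\le n}\nu_i$ over $0\le j<n$ gives $\sum_{i\le n}i\nu_i\le k\phi$. Since $p_i\ge\varepsilon/(2iH_k)$, it follows that $\sum_{i\le n}\nu_i/p_i\le2kH_k\mu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:head}
\sum_{i\le n}\sqrt{\nu_i}\,|\delta_i|\le\sqrt{2\mu X}.
\end{equation}

\emph{Proof of \eqref{eq:A}.} First let $a\in[n]$. We have $2\sqrt{\nu_1}|\delta_a|\le\nu_1/(kg_a)+kg_a\delta_a^2$ and $p_a\ge g_a\ge1/(3k)$. By \eqref{eq:diff} and \eqref{eq:facts},
\[
w_a\le\nu_a+\frac{\nu_1}{kg_a}+4kg_a\delta_a^2=\nu_1+2\alpha\nu_1+4kg_a\delta_a^2\le\nu_1+4\phi+4X.
\]
Next let $a\in\cY\setminus[n]$. Because $w$ has total mass one, \eqref{eq:diff}, \eqref{eq:head} and \eqref{eq:tail} give
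\[
w_a\le\tau_n+\sum_{i\le n}(\nu_i-w_i)\le\tau_n+2\sqrt{2\mu X}\le\tau_n+\frac\mu2+4X\le\nu_1+\frac32\phi+4X.
\]
For the learner's success probability, use $g_i(\nu_1-\nu_i)\le\nu_1/k$ and $\varepsilon\nu_1\le\phi$ to get
\[
\nu_1-\sum_ip_i\nu_i\le\alpha\nu_1+\frac{\varepsilon\nu_1}2\le\frac52\phi.
\]
Also,
\[
\sum_ip_i(\nu_i-w_i)\le2\sum_ip_i|\delta_i|\le\sum_ip_i\Big(\frac1k+k\delta_i^2\Big)\le\phi+X.
\]
Adding these bounds gives $w_a-\sum_ip_iw_i\le\frac{15}2\phi+5X$ for every $a\in\cY$.

\emph{Proof of \eqref{eq:B}.} Let $\Sigma=\sum_{i\le k}\delta_i^2$. Every $p_i$ is at least $\varepsilon/(2kH_k)$, so $\Sigma\le2X/\varepsilon$. By \eqref{eq:facts}, $\alpha\Sigma\le4X$. For any $A\subseteq\cS$, apply \eqref{eq:diff}, using \eqref{eq:head} for $i\le n$ and Cauchy--Schwarz for $n<i\le k$. This yields
\[
w(A)-\nu(A)\le\xi:=2\sqrt{2\mu X}+2\sqrt{\tau_n\Sigma}+\Sigma.
\]
By \eqref{eq:facts} and $\alpha\le1$,
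\[
\alpha\xi\le2\sqrt{2(\alpha\mu)X}+2\sqrt{(\alpha\tau_n)(\alpha\Sigma)}+\alpha\Sigma\le8\sqrt{\phi X}+4X.
\]
Let $A_j=\{i\in\cS:\rho(i)\le j\}$. This set has at most $j$ elements, so
\[
\tau_j\le1-\nu(A_j)\le w(\cY\setminus A_j)+\xi\qquad(1\le j<n).
\]
For each $y\in\cY$ we have $\frac1k\sum_{j=1}^{n-1}\ind\{y\notin A_j\}\le\pen_{\cS,\rho}(y)$. With $P=\E_{y\sim w}[\pen_{\cS,\rho}(y)]$, it follows that
\[
\frac1k\sum_{j=1}^{n-1}\tau_j\le P+8\sqrt{\phi X}+4X.
\]
Finally, $n\ge2$ implies $1-\nu_1=\tau_1>\nu_1/2$. Hence $\tau_1>1/3$ and $\tau_0\le3\tau_1$. Therefore
\[
\phi\le\frac4k\sum_{j=1}^{n-1}\tau_j\le4P+32\sqrt{\phi X}+16X\le4P+\frac\phi2+528X,
\]
which rearranges to \eqref{eq:B}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:feasible}}

\begin{proof}
Since $\Gamma_{\ell+1}\ge2\Gamma_\ell$,
\[
F(Q)\le2\Lambda\sum_hQ(h)\sum_{\ell\le\ell(h)}\Gamma_\ell\le\langle Q,V_1\rangle.
\]
So $V_1\in\cV$. Each summand of $F$ is a positive multiple of a minimum of two continuous concave functions. Thus $F$ is continuous and concave, and it equals the infimum of its affine majorants. Every affine function on the simplex agrees there with a linear one, so
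\begin{equation}\label{eq:dual}
F(Q)=\inf_{V\in\cV}\langle Q,V\rangle\qquad\text{for all }Q\in\Delta(\cH).
\end{equation}

\emph{Step 1: a Bayesian inequality.} Let $(h,y)$ have any joint law $\lambda$ on $\cH\times\cY$. Let $Q$ and $\nu$ be the marginals of $h$ and $y$, and let $w^h$ be the law of $y$ given $h$. Let $Q^{i,o}$ be the law of $h$ given $\ind\{y=i\}=o$. Conditional laws on null events are chosen arbitrarily. We claim that some $p\in\Delta([\bar k])$ satisfies
\begin{equation}\label{eq:bayes}
\E_\lambda[f_t(h,y)-p_y]\le F(Q)-\E[F(Q^+)].
\end{equation}
Here $Q^+=Q^{i,\ind\{y=i\}}$, with $i\sim p$ independent of $(h,y)$.

Choose a median level $\ell_0$, so that both $\{\ell(h)\le\ell_0\}$ and $\{\ell(h)\ge\ell_0\}$ have $Q$-probability at least $1/2$. Put $k=2^{\ell_0}$. Let $(p,\phi)$ be the output of Algorithm~\ref{alg:rule} for the forecast $\nu$ and the shortlist $[k]$. The information gain is
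\[
J:=\Ent(Q)-\E[\Ent(Q^+)]=\sum_ip_i\sum_hQ(h)\,\kl(w_i^h,\nu_i).
\]
By \eqref{eq:kl}, $\sum_hQ(h)X(w^h)\le kH_kJ$.

Let $P$ be the expectation under $\lambda$ of the penalty $\pen_{[2^\ell],\rho_{t,\sigma}}(y)$ in \eqref{eq:f}. Given $h$, the indicator in \eqref{eq:f} has expectation at most $\max_aw_a^h$. Averaging \eqref{eq:A} over all $h$ therefore gives
\[
\E_\lambda[f_t(h,y)-p_y]\le8\phi+5kH_kJ-128P.
\]
For fixed $\sigma$ and $y$, the penalty $\pen_{[2^\ell],\rho_{t,\sigma}}(y)$ is nonincreasing in $\ell$. So for every $h=(\pi,\sigma,\ell)$ with $\ell\le\ell_0$, inequality \eqref{eq:B} gives
\[
\phi\le8\,\E_{y\sim w^h}\big[\pen_{[2^\ell],\rho_{t,\sigma}}(y)\big]+1056X(w^h).
\]
Multiply by $Q(h)$ and sum over these $h$. All terms are nonnegative, so $\phi/2\le8P+1056kH_kJ$. Combining the two bounds,
\[
\E_\lambda[f_t(h,y)-p_y]\le16901\,kH_kJ\le\Gamma_{\ell_0}J.
\]

Since $\E[Q^+]=Q$, Jensen's inequality shows that no summand of $F$ increases in expectation. Consider the summand with index $\ell_0$. At $Q$ it equals $\Gamma_{\ell_0}\Ent(Q)$, because $2\Lambda\,Q(\ell(h)\ge\ell_0)\ge\Lambda\ge\Ent(Q)$. At $Q^+$ it is at most $\Gamma_{\ell_0}\Ent(Q^+)$. Hence $F(Q)-\E[F(Q^+)]\ge\Gamma_{\ell_0}J$, which proves \eqref{eq:bayes}.

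\emph{Step 2: separation.} Let $\mathcal Z\subseteq\R^{\cH\times\cY}$ consist of the vectors
\[
z(h,y)=f_t(h,y)-p_y+\sum_ip_iV^{i,\ind\{i=y\}}(h)-V_t(h),
\]
where $p$ ranges over $\Delta([\bar k])$ and each $V^{i,o}$ ranges over $\cV$. This set is convex. Indeed, the mixture with weights $x$ and $1-x$ of the vectors given by $(p,V^{i,o})$ and $(\tilde p,\tilde V^{i,o})$ is given by
\[
\hat p=xp+(1-x)\tilde p,\qquad
\hat V^{i,o}=\frac{xp_iV^{i,o}+(1-x)\tilde p_i\tilde V^{i,o}}{\hat p_i}\in\cV,
\]
with $\hat V^{i,o}\in\cV$ arbitrary when $\hat p_i=0$.

Suppose that \eqref{eq:step} has no solution. Then $\mathcal Z$ is disjoint from the open convex set of vectors whose coordinates are all below $1/T$. A hyperplane separates the two sets. Its normal $\lambda$ can be taken nonnegative, because the second set is unbounded below in every coordinate. Normalizing $\lambda$ to a distribution, we get $\langle\lambda,z\rangle\ge1/T$ for all $z\in\mathcal Z$.

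Apply Step~1 to this $\lambda$ to obtain $p$. By \eqref{eq:dual}, we can choose $V^{i,o}\in\cV$ with $\langle Q^{i,o},V^{i,o}\rangle<F(Q^{i,o})+1/T$. Since $\langle Q,V_t\rangle\ge F(Q)$, the resulting $z\in\mathcal Z$ satisfies
\[
\langle\lambda,z\rangle<\E_\lambda[f_t(h,y)-p_y]+\E[F(Q^+)]+\frac1T-F(Q)\le\frac1T.
\]
This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:feasible}, the algorithm is well defined and every $V_t$ lies in $\cV$. Taking $Q$ to be a point mass shows that $V_t\ge0$. Fix $h=(\pi,\sigma,\ell)$ and put $k=2^\ell$. Write $\E_t$ for expectation over the draw of $i_t$. Inequality \eqref{eq:step} at $y=y_t$ reads
\[
f_t(h,y_t)-\E_t[o_t]\le V_t(h)-\E_t[V_{t+1}(h)]+\frac1T.
\]
Taking expectations and summing,
\[
\sum_{t=1}^Tf_t(h,y_t)-\big(T-\E[\Fail]\big)\le4\Lambda\Gamma_\ell+1.
\]
The indicators in \eqref{eq:f} sum to at least $T-M_1(\pi)-M_{\bar k}(\Th_1)$. By \eqref{eq:curves}, the penalties sum to at most $M_k(\Th_1)+\overline M_k(\sigma)$. Since $M_{\bar k}\le M_k$,
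\begin{equation}\label{eq:main-explicit}
\E[\Fail]-M_1(\pi)\le68000\,kH_k\Lambda+129M_k(\Th_1)+128\overline M_k(\sigma)+1.
\end{equation}
This holds for all $\pi,\sigma\in\Pi$ and all $k\in\{2,4,\dots,\bar k\}$. Any other $k\le T$ can be rounded up to such a value, which is at most $2k$, and rounding up does not increase $M_k$ or $\overline M_k$. For $k>T$, the claim follows from $\Reg\le T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rank}}

\begin{proof}
Put $\Lambda'=\Lambda\log T$. For $k\le T$ we have $\log(2k)\le2\log T$, and for $k>T$ we have $\Reg\le k$. Theorem~\ref{thm:main} and \eqref{eq:curves} therefore give
\[
\Reg\le C\big(k\Lambda'+M_k(\Th_1)+B^*/k\big)\qquad\text{for all }k\ge1.
\]
Take $k$ to be the larger of $\lceil\sqrt{B^*/\Lambda'}\,\rceil$ and the minimizer in \eqref{eq:split}. This proves \eqref{eq:split}. For the second claim, use $M_k(\Th_1)\le B(\Th_1)/k$ and $B^*\le B(\Th_1)$, and take $k=1+\lfloor\sqrt{B(\Th_1)/\Lambda'}\rfloor$.
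\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}

\begin{proof}
Let $U=\lfloor2D^2/\gamma^2\rfloor$, and let $\cS_t$ be the set of non-dummy tools among the initial top $\bar k$ at time $t$. A \emph{script} is a list of at most $U$ triples in $[T]\times[\bar k]\times[\bar k]$. The triple $(t,a,a')$ refers to the tools $i$ and $j$ in positions $a$ and $a'$ under $\Th_1$ at time $t$. It prescribes the update
\[
\bm W\leftarrow\bm W+\frac\gamma2(\bm e_i-\bm e_j)\q_t^\top,
\]
and it is ignored if either tool is a dummy.

A script defines a ranker as follows. Start from $\bm W=\Th_1$. At time $t$, apply the updates whose first coordinate is $t$. Then sort $\cS_t$ by the scores $\bm W\q_t$, breaking ties by the initial order, and list the remaining tools afterwards in the initial order. This uses only $\q_1,\dots,\q_t$, and the empty script gives $\Th_1$. Let $\Pi$ be the class of all scripts. It has at most $(T\bar k^2+1)^U$ members and $\bar k<2T$, so $\Lambda\le C(D^2/\gamma^2)\log T$.

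Fix the sequence and $\Th$. We build a script $\pi$ by going through the rounds in order. At a round with $i=i_t^*\in\cS_t$, call $j\in\cS_t$ a \emph{violator} if
\[
(\bm W\q_t)_j\ge(\bm W\q_t)_i\qquad\text{and}\qquad\q_t^\top\tht_j\le\q_t^\top\tht_i-\gamma.
\]
While a violator $j$ exists, append the triple for $i$ and $j$ at time $t$ and apply its update. The matrix $\bm A=(\bm e_i-\bm e_j)\q_t^\top$ satisfies $\langle\Th-\bm W,\bm A\rangle_F\ge\gamma$ and $\|\bm A\|_F^2\le2$. Hence
\[
\Big\|\Th-\bm W-\frac\gamma2\bm A\Big\|_F^2\le\|\Th-\bm W\|_F^2-\frac{\gamma^2}2.
\]
So at most $U$ triples are appended in total.

When no violator remains, every tool placed at or above $i_t^*$ is counted by $r_t^\gamma(\Th)$. Thus $r_t(\pi)\le r_t^\gamma(\Th)$ whenever $i_t^*\in\cS_t$, and
\[
M_j(\pi)\le M_j^\gamma(\Th)+M_{\bar k}(\Th_1)\qquad\text{for all }j.
\]
Apply Theorem~\ref{thm:main} with the competitor $\pi$ and with $\sigma\in\{\pi,\Th_1\}$. For $k\le T$ we have $M_{\bar k}(\Th_1)\le M_k(\Th_1)$ and $\log(2k)\le2\log T$, which gives the first bound. For $k>T$ that bound is trivial. The second bound follows from \eqref{eq:curves} with $k=1+\lfloor\gamma\sqrt{B(\Th_1)}/(D\log T)\rfloor$.
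\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Reduction to a single depth.} Let
\[
G=\sup_{k\ge1}\ \max\Big\{\min\{m_k,ks\},\ \min\big\{m_k^*,\sqrt{ksm_k^*}\big\}\Big\}.
\]
Then $s\le G\le T$. The terms with $k>T$ are at most $m_T=\min\{m_T,Ts\}$, so the supremum is attained at some $k\le T$.

Put $k'=\lfloor G/s\rfloor+1$, so that $G<k's\le2G$. The definition of $G$ gives $m_{k'}\le G$, and $m_j^*\le G+G^2/(js)$ for every $j$. Evaluating the expression for $\mathcal R$ at $k'$ gives
\[
\mathcal R\le2G+G+G+\frac{G^2}{k's}H_{k'}\le(4+H_{T+1})G.
\]
It therefore suffices to force regret $G/1024$.

Fix $k\le T$ attaining $G$. If $m_k^*\le ks$, the second inner minimum is at most the first. So either $G=\min\{m_k,ks\}$, or else $m_k^*>ks$ and $G=\sqrt{ksm_k^*}$.

\emph{The construction.} We choose positive integers $u$ and $b$ below, with $uk\le T$ and $sub\le m_k$. The catalog is $[k+1]$. The queries are the standard basis vectors of $\R^{1+su}$. One of them is a filler, and the others form $s$ blocks of $u$ queries. The blocks are presented one after another, and each query in a block is presented $b$ times. The remaining $T-sub$ rounds present the filler, with tool $1$ correct.

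The first row of $\Th_1$ is the all-ones vector, and the other rows are zero. A member of $\Pi$ is obtained by making one choice for each block. It either changes nothing, or picks a query $\bm x$ of the block and a tool $a\ge2$ and adds $2\bm x$ to row $a$. Thus $|\Pi|=(1+uk)^s\le(T+1)^s$, and every member is within distance $2\sqrt s$ of $\Th_1$.

Under each $\Th\in\Pi$, the top tool leads by at least $1$ on every query, so $M_1^\gamma(\Th)=M_1(\Th)$. All margin ranks are at most $k+1$, and they equal $1$ on the filler. Consequently, whatever the correct tools in the blocks are,
\begin{equation}\label{eq:profile}
M_j(\Th)\le M_j^\gamma(\Th)\le sub\cdot\ind\{j\le k\}\qquad\text{for all }\Th\in\Pi\text{ and all }j.
\end{equation}
In particular, $M_j(\Th_1)\le m_j$.

We now draw the correct tools at random, together with a matrix $\Th\in\Pi$, and bound the expectation of $\Fail-M_1(\Th)$ from below. The constraints on the curves will hold for every realization, so some realization proves the theorem. The blocks are drawn independently. When analyzing a block, we condition on the learner's random seed and on everything that precedes the block.

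\emph{Case 1: $G=\min\{m_k,ks\}$.} Take $u=1$ and $b=\lfloor G/s\rfloor\in[k]$. Each block has one correct tool, uniform on $[k+1]$ and fixed throughout the block. Some $\Th\in\Pi$ is always correct, so $M_j^\gamma(\Th)=0$ for all $j$. Until its first success in a block, the learner follows a fixed sequence of calls. Its $j$th call therefore succeeds with probability at most $j/(k+1)$. The expected number of failures in the block is at least
\[
b-\frac{b(b+1)}{2(k+1)}\ge\frac b2.
\]
The total is at least $sb/2\ge G/4$.

In the two remaining cases, $m_k^*>ks$ and $G=\sqrt{ksm_k^*}$. We will have $sub\le m_k^*$, so \eqref{eq:profile} gives $M_j^\gamma(\Th)\le m_j^*$ for every $\Th\in\Pi$.

\emph{Case 2: $k\le5$.} Take $u=1$ and $b=\lfloor m_k^*/s\rfloor$. In each round of a block, the correct tool is uniform on $\{1,2\}$, independently. Let $\Th$ choose the more frequent tool in each block. The learner has at most $b/2$ expected successes per block. The matrix $\Th$ has $(b+\E|Y|)/2$, where $Y$ is a sum of $b$ independent uniform signs. By H\"older's inequality,
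\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\sqrt{b/3}.
\]
The total expected regret is at least $s\sqrt{b/12}\ge\sqrt{sm_k^*/24}\ge G/11$.

\emph{Case 3: $k\ge6$.} Take $u=\lfloor\sqrt{m_k^*/(ks)}\rfloor\ge1$ and $b=uk$. Then $sub\le m_k^*$ and $sb\ge G/2$. For $a\ge2$, define laws $w^0$ and $w^a$ on $[k+1]$ by
\[
w_1^0=w_1^a=\frac14,\qquad w_i^0=\frac3{4k},\qquad w_i^a=\frac1{4k}+\frac{\ind\{i=a\}}2\qquad(i\ge2).
\]
With probability $1/2$ a block is null, and its correct tools are drawn independently from $w^0$. Otherwise, one of its $uk=b$ pairs $(\bm x,a)$ is chosen uniformly. The rounds with query $\bm x$ then use $w^a$, and the other rounds use $w^0$. Let $\Th$ change nothing on a null block, and select the chosen pair otherwise. Then $\Th$ calls the most likely tool in every round, so no round contributes negative expected regret.

Within a block, let $Z_{\bm x,a}\in[0,b]$ count the calls to tool $a\ge2$ on query $\bm x$, and let $Z=\sum_{\bm x,a}Z_{\bm x,a}$. Write $\mathbb P_0$ and $\mathbb P_{\bm x,a}$ for the laws of the block's transcript, with expectations $\E_0$ and $\E_{\bm x,a}$. In a null block, each call counted by $Z$ loses $1/4-3/(4k)\ge1/8$ in expectation. So if $\E_0Z\ge b/32$, the expected regret of a null block is at least $b/256$.

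Suppose instead that $\E_0Z<b/32$. By \eqref{eq:kl}, $\kl(w_i^0,w_i^a)$ is zero for $i=1$, at most $2$ for $i=a$, and at most $2/k$ otherwise. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\bm x,a})\le2\,\E_0Z_{\bm x,a}+\frac2k\sum_{i\ge2}\E_0Z_{\bm x,i}.
\]
The average of the right side over the $b$ pairs is $4\E_0Z/b\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence
\[
\frac1b\sum_{\bm x,a}\E_{\bm x,a}Z_{\bm x,a}\le\frac{\E_0Z}b+\frac b4\le\frac b2.
\]
Under $\mathbb P_{\bm x,a}$, each call on $\bm x$ to a tool other than $a$ loses at least $1/4$ in expectation. The expected regret of a non-null block is therefore at least $b/8$.

In either situation, the block contributes at least $b/512$ in expectation. The total is at least $sb/512\ge G/1024$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}

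\begin{proof}
Let $\beta'=\min\{\beta,1\}$. For $j\le k$ we have $j^{-\beta}\le k^{1-\beta'}/j$, so
\[
M_k(\Th_1)\le\overline M_k(\Th_1)\le TH_kk^{-\beta'}.
\]
Theorem~\ref{thm:main} with $k=\lceil T^{1/(1+\beta')}\rceil$ gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $s=1$ and $m_j=m_j^*=\lfloor Tj^{-\beta}\rfloor$. For every $k$, the expression defining $\mathcal R$ is at least $k+T/k\ge\sqrt T$. It is also at least $k+Tk^{-\beta}-1\ge T^{1/(1+\beta)}-1$.
\end{proof}

\end{document}
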